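\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Pointwise HJB equation under nonatomic uncertainty]{Regularization by the Initial State and Pointwise Hamilton-Jacobi-Bellman Equation for Optimal Control Problems with Nonatomic Uncertainty}
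\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider average optimal control problems whose initial state is an $L^2$ function of an uncertain parameter. The parameter has a nonatomic law on a compact metric space, the control sets are compact, and the dynamics is Lipschitz in the state and measurable in time. The terminal cost is the sum of an arbitrary bounded Borel function and a locally Lipschitz function whose gradient grows at most linearly. For almost every initial state, in the sense of prevalence, we prove that the value function is absolutely continuous in time and that, at almost every time, it is differentiable along a dense subspace containing the admissible velocities and satisfies the Hamilton-Jacobi-Bellman (HJB) equation pointwise. For each initial time and almost every initial state, an optimal control exists if the velocity sets are convex, and it is unique up to controls that have the same cost from almost every state. These conclusions can fail in the presence of an atom.
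\end{abstract}

\maketitle

\section{Introduction}

This article concerns the regularity of the value function of an optimal control problem in which the dynamics, the cost and the initial state depend on an unknown parameter, and a single control has to serve for all of its values. The parameter $\omega$ ranges in a probability space $(\Omega,\mu)$. Given $s\in[0,T]$ and $\varphi\in X:=L^2(\mu,\Omega;\R^n)$, the \emph{average}, or \emph{Riemann-Stieltjes}, problem reads
\[
(P)_{s,\varphi}\qquad
\left\{
\begin{aligned}
&\min_u\ \cJ(x(T,\cdot)):=\int_\Omega g(x(T,\omega),\omega)\,d\mu(\omega),\\
&\dot x(t,\omega)=f(t,x(t,\omega),u(t),\omega),\qquad x(s,\omega)=\varphi(\omega),\\
&u(t)\in U(t)\quad\text{a.e. }t\in[s,T].
\end{aligned}
\right.
\]
Let $V(s,\varphi)$ be its infimum, and let $F(t,\varphi):=\{f(t,\varphi(\cdot),v,\cdot):v\in U(t)\}\subset X$ be the set of admissible velocities. The associated HJB equation is
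\begin{equation}\label{HJB}
V_t(t,\varphi)+\min_{y\in F(t,\varphi)}\langle V_\varphi(t,\varphi),y\rangle=0,\qquad V(T,\varphi)=\cJ(\varphi).
\end{equation}
Aronna, Palladino and Sierra \cite{APS} introduced this Hilbert space formulation. Their cost $g$ is only lower semi-continuous, and they characterize $V$ by a version of \eqref{HJB} in which proximal subgradients replace derivatives.

We ask at how many points \eqref{HJB} holds with actual derivatives. Without uncertainty there may be none, since a first order equation can transport the singularities of $g$ unchanged. Our main contribution is to show that the answer is the opposite when $\mu$ has no atoms. We keep the assumptions of \cite{APS} on $f$ and $U$ listed in {\bf(H)} below. We let $g$ be any bounded Borel function, plus a locally Lipschitz term such as $|x|^2$. With ``almost every $\varphi$'' understood in the sense of prevalence, we prove the following.
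\begin{itemize}
\item For almost every $\varphi$, the function $V(\cdot,\varphi)$ is absolutely continuous and \eqref{HJB} holds at almost every $t$. Here $V_\varphi$ is the two-sided directional derivative, which exists and is linear on a dense subspace of $X$ containing $F(t,\varphi)$ (Theorem \ref{thm:HJB}).
\item If $F$ has convex values, optimal controls exist for almost every $\varphi$, although $g$ need not be semi-continuous (Theorem \ref{thm:ex}).
\item For each $s$ and almost every $\varphi$, two optimal controls have the same cost from almost every other initial state as well (Theorem \ref{thm:uniq}). No convexity is needed for this.
\item Under an additional bound on $D_x^2f$, for each $s$ and almost every $\varphi$, the derivative $V_\varphi$ exists along the whole optimal trajectory, and the optimal velocity attains the minimum in \eqref{HJB} at almost every time (Theorem \ref{thm:feed}).
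\end{itemize}
The first statement is not contained in the proximal equation. For the problem of maximizing the probability of reaching a ball, with convex velocity sets, the proximal subdifferential of $V$ is empty at almost every state (Proposition \ref{prop:prox}). On the other hand, our exceptional sets depend on the data, and we say nothing about a prescribed $\varphi$, such as a constant. We do not claim that $V_\varphi$ is bounded for the norm of $X$.

Existence of minimizers and necessary conditions for average problems have been studied in \cite{BK,Sca,ALS}, and for risk-averse criteria in \cite{SS}, with costs that are at least semi-continuous in the state. Pogodaev \cite{Pog} maximizes the mass that a continuity equation carries into a target. He proves existence for closed targets, and a necessary condition when the initial law has a $C^1$ density, the vector field is $C^2$, and the target has the interior ball property. In $(P)_{s,\varphi}$ there is no density onto which a derivative can be moved: given $\omega$, the law of the state is a Dirac mass. Uniqueness of the optimal control is obtained in \cite{BBFR} for Liouville equations with a quadratic control cost, under a smallness condition when the controls are constrained. For smooth problems in $\R^n$ with a generic terminal cost, Bressan and Nguyen \cite{BN} prove uniqueness from almost every initial point.

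The mechanism behind our results comes from regularization by noise. Davie \cite{Dav}, and then Catellier and Gubinelli \cite{CG}, showed that integration along an irregular path improves the regularity of a function; see also \cite{HP}. The closest work is that of Galeati and Gubinelli \cite{GG}. They prove that, for a fixed distribution $h$ in a suitable class and a prevalent set of paths $w$, the map $y\mapsto\int h(t,w_t+y)\,dt$ is smooth. We let the initial state play the role of the path, and $\omega$ the role of time. The new difficulty is that $g$ is composed with all the flows of the system. These form an infinite-dimensional family of maps that are only bi-Lipschitz in $x$ and continuous in $\omega$. We therefore prove an averaging theorem which is uniform over compact families of integrands, with no bound on their metric entropy. It also shows that the averages determine the integrand, and this yields the uniqueness of optimal controls.

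Section \ref{sec:reg} states the averaging theorem and deduces the differentiability of the cost. Section \ref{sec:ex} deals with compactness of the flows and with existence and uniqueness of optimal controls. The HJB equation is the subject of Section \ref{sec:HJB}. Two appendices contain the probabilistic construction and a computation on difference quotients.

\subsection{Notation, standing assumptions and definitions}

We write $\wt{x}:=1+|x|$, and $\Uad[s,T]$ for the set of measurable selections of $U$ on $[s,T]$. The following hypotheses {\bf(H)} are in force unless otherwise stated.
\begin{itemize}
\item[(i)] $\Omega$ is a compact metric space and $\mu$ is a Borel probability measure without atoms.
\item[(ii)] $U$ is upper semi-continuous on $[0,T]$, and its values are nonempty compact subsets of a compact set $\mathbf U\subset\R^d$.
\item[(iii)] $f:[0,T]\times\R^n\times\mathbf U\times\Omega\to\R^n$ is measurable in $t$, continuous in $(x,u,\omega)$ and $c$-Lipschitz in $x$, and $|f|\le c\wt{x}$.
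\item[(iv)] $g=g_{\rm b}+g_{\rm L}$, where both terms are Borel on $\R^n\times\Omega$, $g_{\rm b}$ is bounded, and
\[
|g_{\rm L}(0,\omega)|\le c,\qquad |g_{\rm L}(x,\omega)-g_{\rm L}(y,\omega)|\le c(\wt{x}+\wt{y})|x-y|.
\]
\end{itemize}
Compared with \cite{APS}, item (iv) drops semi-continuity but restricts the unbounded part of $g$. The compactness conditions ${\bf(H_\mu)}$ and {\bf(K)} of that paper are not used. Some statements require one of the following:
\begin{itemize}
\item[{\bf(C)}] $F(t,\varphi)$ is convex for all $(t,\varphi)$;
\item[{\bf(S)}] $f$ is $C^2$ in $x$ and $\wt{x}\,|D_x^2f|\le c$.
\end{itemize}

\begin{definition}[Prevalence \cite{Chr,HSY}]
A Borel set $N\subset X$ is \emph{shy} if some Borel probability measure on $X$ vanishes on every translate of $N$. A property holds for \emph{almost every} $\varphi$ if it holds outside a shy set.
\end{definition}

Countable unions of shy sets are shy, and shy sets have empty interior. In finite dimension, the shy sets are the Borel sets of Lebesgue measure zero.

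The space $(\Omega,\mu)$ is isomorphic to $[0,1]$ with Lebesgue measure \cite[Theorem 17.41]{Kec}. We may thus fix nested Borel partitions $\cD_m$, $m\ge0$, into $2^m$ \emph{cells} of measure $2^{-m}$, which generate the Borel sets. If $e_1,\dots,e_n$ is the canonical basis of $\R^n$, the countable set $\cE:=\{\one_Ae_l: A\text{ a cell},\ 1\le l\le n\}$ spans a dense subspace of $X$.

An \emph{integrand} is a Borel function $h:\R^n\times\Omega\to\R$ such that $|h|\le C\wt{x}^2$ for some $C$. Let $\gamma_\tau$ be the centered Gaussian density on $\R^n$ with covariance $\tau\,\mathrm{Id}$. We set
\[
I_\varphi(h):=\int_\Omega h(\varphi(\omega),\omega)\,d\mu(\omega),\qquad P_\tau h:=\gamma_\tau*h,\qquad \nu:=\gamma_1dx\otimes\mu .
\]
Convolutions, derivatives and compositions act on $x$, with $\omega$ fixed. The map $\varphi\mapsto I_\varphi(h)$ is continuous when $h$ is bounded and continuous, so it is Borel for every integrand by a monotone class argument.

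A \emph{field} is a Borel map $b:\R^n\times\Omega\to\R^n$, considered up to null sets of $\omega$, such that
\[
\|b\|_{\rm Lip}:=\operatorname*{ess\,sup}_{\omega}\big(|b(0,\omega)|+\operatorname{Lip}b(\cdot,\omega)\big)<\infty .
\]
It acts on $X$ by $b(\varphi)(\omega):=b(\varphi(\omega),\omega)$. We give fields the topology of $L^1(\nu)$. Balls for $\|\cdot\|_{\rm Lip}$ are closed in this topology. A convergent sequence in such a ball has a subsequence that converges locally uniformly in $x$ for a.e.\ $\omega$. Hence composition and the map $b\mapsto b(\varphi)\in X$ are continuous on balls.

By a \emph{compact set of fields} we mean a set that is compact in $L^1(\nu)$ and bounded for $\|\cdot\|_{\rm Lip}$. An example is $\cE\cup\{0\}$. Such a set $\cG$ is \emph{nondegenerate} if there is $L$ such that $|\Psi(x,\omega)-\Psi(y,\omega)|\ge|x-y|/L$ for all $\Psi\in\cG$.

\section{Regularization by the initial state}\label{sec:reg}

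The aim of this section is to show that, at almost every $\varphi$, the functional $\cJ$ can be differentiated along any prescribed compact set of fields. No control system is involved yet. We start with two elementary facts.

\begin{lemma}\label{lem:basic}
Let $h_j\to h$ in $\nu$-measure, with $|h_j|,|h|\le C\wt{x}^2$.
\begin{itemize}
\item[i)] For all $\tau>0$ and $\varphi\in X$, one has $P_\tau h_j\to P_\tau h$ in $L^1(\nu)$ and $I_\varphi(P_\tau h_j)\to I_\varphi(P_\tau h)$.
\item[ii)] If $\Psi_j\to\Psi$ in a nondegenerate compact set $\cG$, then $h_j\circ\Psi_j\to h\circ\Psi$ in $\nu$-measure.
\end{itemize}
\end{lemma}

\begin{proof}
i) Every subsequence has a further one along which $h_j\to h$ $\nu$-a.e. Then $P_\tau h_j(z,\omega)\to P_\tau h(z,\omega)$ for a.e.\ $\omega$ and all $z$, and dominated convergence applies.

ii) The maps in $\cG$ send each ball into a common ball, and taking preimages multiplies Lebesgue measure by at most $L^n$. So the set $\{(x,\omega):(\Psi(x,\omega),\omega)\in E\}$ has small $\nu$-measure whenever $E$ does, uniformly in $\Psi\in\cG$. This reduces the claim to the case $h_j=h$ and then, by Lusin's theorem, to continuous $h$, where it is clear.
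\end{proof}

\begin{definition}
A set $\cK$ of integrands is \emph{tame} if, for every $\tau>0$, the set $P_\tau\cK$ is relatively compact in $L^1(\nu)$ and there is $C_\tau$ such that $|P_\tau h|\le C_\tau\wt{x}$ for all $h\in\cK$.
\end{definition}

No uniform bound is imposed on the integrands themselves, so difference quotients of discontinuous functions can form a tame set.

\begin{theorem}[Uniform averaging]\label{thm:avg}
Let $\cK$ be countable and tame. Almost every $\varphi\in X$ has the following properties:
\begin{itemize}
\item[a)] $\displaystyle\lim_{j\to\infty}\sup_{h\in\cK}|I_\varphi(P_{1/j}h)-I_\varphi(h)|=0$;
\item[b)] if a sequence $(h_i)$ in $\cK$ satisfies $I_\varphi(\one_Ah_i)\to0$ for every cell $A$, then $P_1h_i\to0$ in $L^1(\nu)$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:avg}. To pass from countable families to all flows, we must rule out that an exceptional $\Psi$ moves a substantial part of the graph of $\varphi$ into a $\nu$-null set. The use of open sets for this purpose is borrowed from Davie \cite{Dav}.

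\begin{proposition}\label{prop:null}
Let $\cG$ be a nondegenerate compact set of fields.
\begin{itemize}
\item[i)] If integrands $h_j$ tend to $0$ in $\nu$-measure and $|h_j|\le C\wt{x}^2$, then $\sup_{\Psi\in\cG}I_\varphi(|h_j|\circ\Psi)\to0$ for almost every $\varphi$.
\item[ii)] For each integrand $h$ and almost every $\varphi$, the map $\Psi\mapsto I_\varphi(h\circ\Psi)$ is continuous on $\cG$.
\end{itemize}
\end{proposition}

\begin{proof}
i) Choose $\eps_j\to0$ and open sets $O_j\supset\{|h_j|>\eps_j\}$ with $\nu(O_j)\to0$. Then $|h_j|\circ\Psi\le\eps_j+C'\wt{x}^2\,\one_{O_j}\circ\Psi$. Since $\wt{\varphi}^2$ is integrable, it suffices to show that $\sup_\Psi I_\varphi(\one_{O_j}\circ\Psi)\to0$.

Take continuous functions $0\le\chi_{j,i}\uparrow\one_{O_j}$ as $i\to\infty$, and a countable dense set $\cG^\circ\subset\cG$. Any sequence of functions $\chi_{j,i}$ has a subsequence converging in measure, because along a subsequence either $j\to\infty$, or $j$ is constant and $i$ is monotone. By Lemma \ref{lem:basic}, the set of all $\chi_{j,i}\circ\Psi$ with $\Psi\in\cG^\circ$ is tame. For almost every $\varphi$, Theorem \ref{thm:avg} a) gives numbers $\delta_l\to0$ such that
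\[
I_\varphi(\chi_{j,i}\circ\Psi)\le\delta_l+\sup_{\Psi'\in\cG}I_\varphi\big(P_{1/l}(\one_{O_j}\circ\Psi')\big)
\]
for all $i,j,l$ and $\Psi\in\cG^\circ$. The left-hand side is continuous in $\Psi$, so the inequality holds on $\cG$. By monotone convergence we may then replace $\chi_{j,i}$ with $\one_{O_j}$. For fixed $l$, the supremum tends to $0$ as $j\to\infty$, by Lemma \ref{lem:basic} and compactness of $\cG$. It remains to let $l\to\infty$.

ii) Take continuous $h_j\to h$ in measure, with a common quadratic bound. By i), the continuous functions $\Psi\mapsto I_\varphi(h_j\circ\Psi)$ converge uniformly to $I_\varphi(h\circ\Psi)$.
\end{proof}

Now let $\cG$ be as above, and let $B\supset\cE$ be a compact set of fields. Fix $r_0>0$ such that $r_0\|b\|_{\rm Lip}\le1/2$ on $B$, and put $\Lambda:=\cG\times B\times[-r_0,r_0]$. For $\lambda=(\Psi,b,r)\in\Lambda$ with $r\ne0$, define
\[
q_\lambda:=\frac{g\circ\Psi\circ(\id+rb)-g\circ\Psi}{r},\qquad q_\lambda^\tau:=P_\tau q_\lambda .
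\]
For $r=0$ we define only the smoothed function,
\begin{equation}\label{q0}
q^\tau_{(\Psi,b,0)}(z,\omega):=-\int_{\R^n}g(\Psi(x,\omega),\omega)\,\dv_x\big[\gamma_\tau(x-z)\,b(x,\omega)\big]\,dx .
\end{equation}

\begin{lemma}\label{lem:quot}
Let $\tau>0$.
\begin{itemize}
\item[i)] One has $|q^\tau_\lambda(z,\omega)|\le C_\tau\wt{z}^2$ for all $\lambda\in\Lambda$. The bound improves to $C_\tau\wt{z}$ if $g$ is bounded or if $b\in\{e_1,\dots,e_n\}$.
\item[ii)] The map $\lambda\mapsto q^\tau_\lambda\in L^1(\nu)$ is continuous on $\Lambda$, and so is $\lambda\mapsto I_\varphi(q_\lambda^\tau)$ for every $\varphi\in X$.
\end{itemize}
\end{lemma}

This lemma is proved in Appendix \ref{app:quot}.

\begin{theorem}[Differentiability of the cost]\label{thm:cost}
There is a Borel set $\cR(\cG,B)\subset X$, with shy complement, each of whose elements $\varphi$ has the following properties.
\begin{itemize}
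\item[i)] The function $\Psi\mapsto\cJ(\Psi(\varphi))$ is continuous on $\cG$.
\item[ii)] There is a continuous function $Q_\varphi:\Lambda\to\R$ such that
\begin{equation}\label{Q}
\cJ\big(\Psi(\varphi+rb(\varphi))\big)=\cJ(\Psi(\varphi))+r\,Q_\varphi(\Psi,b,r),
\end{equation}
and $D_\varphi(\Psi,\cdot):=Q_\varphi(\Psi,\cdot,0)$ extends to a linear form on $\operatorname{span}B$.
\item[iii)] For $\Psi,\Psi'\in\cG$, the forms $D_\varphi(\Psi,\cdot)$ and $D_\varphi(\Psi',\cdot)$ agree on $\cE$ if and only if $g\circ\Psi-g\circ\Psi'$ coincides $\nu$-a.e.\ with a function $a(\omega)$. In that case they agree on $B$, and $\cJ(\Psi(\varphi))-\cJ(\Psi'(\varphi))=\int a\,d\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
In the course of the proof we discard countably many shy sets.

i) The fields $\Psi\circ(\id+rb)$ form a nondegenerate compact set. Proposition \ref{prop:null} ii), applied to this set, gives i). It also gives the continuity of $\lambda\mapsto I_\varphi(q_\lambda)$ on $\{r\neq0\}$.

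ii) We claim that, as $j\to\infty$,
\begin{equation}\label{unif}
I_\varphi\big(P_{1/j}(g\circ\Psi)\big)\to I_\varphi(g\circ\Psi),\qquad I_\varphi(q_\lambda^{1/j})\to I_\varphi(q_\lambda),
\end{equation}
uniformly in $\Psi\in\cG$ and in $\lambda\in\Lambda$ with $r\ne0$. All four terms are continuous in $\Psi$ or $\lambda$, so we may restrict these parameters to countable dense sets. If $g$ is bounded, the resulting functions $g\circ\Psi$ and $q_\lambda$ form a tame set by Lemmas \ref{lem:basic} and \ref{lem:quot}, and Theorem \ref{thm:avg} a) applies.

In general, apply the bounded case to $g_N:=g_{\rm b}+\max(-N,\min(g_{\rm L},N))$ for every $N\in\mathbb N$. The remainder $g-g_N$ satisfies the bounds imposed on $g_{\rm L}$, and it vanishes on a ball whose radius tends to infinity with $N$. Its contributions to $g\circ\Psi$ and $q_\lambda$ are therefore bounded by $\eta_N:=C\wt{x}^2\one_{\{|x|\ge R_N\}}$, where $R_N\to\infty$. If $Z$ is a standard Gaussian vector, then
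\[
\sup_jI_\varphi(\eta_N+P_{1/j}\eta_N)\le2C\int_\Omega\E\Big[(\wt{\varphi}+|Z|)^2\,\one_{\{|\varphi|+|Z|\ge R_N\}}\Big]d\mu ,
\]
which tends to $0$ as $N\to\infty$. This proves \eqref{unif}.

The continuous functions $\lambda\mapsto I_\varphi(q^{1/j}_\lambda)$ are thus uniformly Cauchy on a dense subset of $\Lambda$, hence on $\Lambda$. Their limit $Q_\varphi$ satisfies \eqref{Q}. Linearity at $r=0$ follows from \eqref{q0}.

iii) Suppose that $g\circ\Psi-g\circ\Psi'=a(\omega)$ a.e. The divergence in \eqref{q0} has integral zero, so the two forms agree on $B$. The identity for the costs follows from \eqref{unif}.

For the converse, consider the functions $q_{(\Psi_1,e_l,r)}-q_{(\Psi_2,e_l,r)}$, with $\Psi_1,\Psi_2$ in a countable dense set $\cG^\circ\subset\cG$ and $r\ne0$ rational. They form a tame set by Lemma \ref{lem:quot}, and we require Theorem \ref{thm:avg} b) for it. Assume that the two forms agree on $\cE$. Choose $\Psi_i\to\Psi$ and $\Psi_i'\to\Psi'$ in $\cG^\circ$, choose nonzero rationals $r_i\to0$, and let $h_i:=q_{(\Psi_i,e_l,r_i)}-q_{(\Psi'_i,e_l,r_i)}$. For every cell $A$,
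\[
I_\varphi(\one_Ah_i)=Q_\varphi(\Psi_i,\one_Ae_l,r_i)-Q_\varphi(\Psi'_i,\one_Ae_l,r_i)\to0 .
\]
Hence $P_1h_i\to0$. By Lemma \ref{lem:quot} and \eqref{q0}, this limit equals $\partial_lP_1(g\circ\Psi-g\circ\Psi')$. As $l$ is arbitrary, $P_1(g\circ\Psi-g\circ\Psi')$ is constant in $x$ for a.e.\ $\omega$. Since $P_1$ fixes constants and is injective on tempered distributions, the conclusion follows.
\end{proof}

\section{Existence and uniqueness of optimal controls}\label{sec:ex}

We now apply Theorem \ref{thm:cost} to the flows of the control system. Their compactness is established first, and existence and uniqueness are then deduced in turn.

\subsection{Compactness of the set of flows}

Let $\Phi^u_{s,t}(x,\omega)$ be the position at time $t$ of the solution with control $u$ and parameter $\omega$ that starts from $x$ at time $s$. Put $f_{t,v}:=f(t,\cdot,v,\cdot)$. We have $V(s,\varphi)=\inf_u\cJ(\Phi^u_{s,T}(\varphi))$. Concatenation of controls gives the Dynamic Programming Principle (cf.\ \cite[Theorem 2.2]{APS}),
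\begin{equation}\label{DPP}
V(s,\varphi)=\inf_{u\in\Uad[s,t]}V\big(t,\Phi^u_{s,t}(\varphi)\big),\qquad s\le t .
\end{equation}

A weight will compensate for the lack of continuity in time. Apply Lusin's theorem to $t\mapsto f(t,\cdot)\in C(\R^n\times\mathbf U\times\Omega;\R^n)$ and to $t\mapsto U(t)$. We obtain increasing compact sets $K_l\subset[0,T]$, $l\ge1$, whose complements have measure at most $2^{-l}$, such that for $t\in K_l$ the map $f$ is jointly continuous and $U$ is continuous for the Hausdorff distance. The function $w(t):=\min\{l:t\in K_l\}$ is integrable. For $s<t$ we set
\[
w(s,t):=\int_s^tw(\sigma)\,d\sigma,\qquad \beta^u_{s,t}:=\frac{\Phi^u_{s,t}-\id}{w(s,t)} .
\]

\begin{lemma}\label{lem:flows}
The closure $\cG$ of the set of all flows $\Phi^u_{s,t}$, $s\le t$, is a nondegenerate compact set of fields. The fields $\beta^u_{s,t}$, together with the fields $f_{t,v}/w(t)$ for $t\in\bigcup_lK_l$ and $v\in\mathbf U$, lie in a compact set of fields.
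\end{lemma}

\begin{proof}
By Gr\"onwall's Lemma, the flows and their inverses are $e^{cT}$-Lipschitz in $x$, and $\|\Phi^u_{s,t}-\id\|_{\rm Lip}\le C(t-s)$. Since $w\ge1$, all the fields in the statement are bounded for $\|\cdot\|_{\rm Lip}$. By the Arzel\`a-Ascoli Theorem, it remains to prove equicontinuity in $\omega$ for $|x|\le R$.

Solutions starting in that ball remain in a ball of some radius $R'\ge R$. Let $\varpi(t,\delta)$ be the supremum of $|f(t,y,v,\omega)-f(t,y,v,\omega')|$ over $|y|\le R'$, $v\in\mathbf U$ and $\operatorname{dist}(\omega,\omega')\le\delta$. For every $l$,
\[
\bar\varpi(\delta):=\sup_{t\in\bigcup_iK_i}\frac{\varpi(t,\delta)}{w(t)}\le\max\Big\{\sup_{t\in K_l}\varpi(t,\delta),\ \frac{2c(1+R')}{l}\Big\},
\]
so $\bar\varpi(\delta)\to0$ as $\delta\to0$. This treats $f_{t,v}/w(t)$. For the other fields, Gr\"onwall's Lemma gives $|\Phi^u_{s,t}(x,\omega)-\Phi^u_{s,t}(x,\omega')|\le e^{cT}w(s,t)\,\bar\varpi(\delta)$ whenever $\operatorname{dist}(\omega,\omega')\le\delta$.
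\end{proof}

From now on, $\cG$ is the set of Lemma \ref{lem:flows}, and $B$ is any convex symmetric compact set of fields that contains $\cE$, the fields $\beta^u_{s,t}$ and the fields $f_{t,v}/w(t)$. Such sets exist, because the closed convex hull of a compact subset of $L^1(\nu)$ is compact. We put $\cR:=\cR(\cG,B)$.

Let $\cG_t\subset\cG$ be the closure of $\{\Phi^u_{t,T}:u\in\Uad[t,T]\}$. For $\varphi\in\cR$, Theorem \ref{thm:cost} yields
\begin{equation}\label{Vmin}
V\big(t,\varphi+rb(\varphi)\big)=\min_{\Psi\in\cG_t}\big[\cJ(\Psi(\varphi))+rQ_\varphi(\Psi,b,r)\big],\qquad b\in B,\ |r|\le r_0 .
\end{equation}
We denote by $\cM(t,\varphi)$ the set of minimizers of $\cJ(\Psi(\varphi))$ in $\cG_t$. For $\varphi\in\cR$ it is nonempty and compact, and it contains the flow of every optimal control.

\subsection{Existence and stability}

\begin{theorem}\label{thm:ex}
Assume {\bf(H)}.
\begin{itemize}
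\item[i)] If {\bf(C)} holds, then $(P)_{s,\varphi}$ has an optimal control for all $\varphi\in\cR$ and $s\in[0,T]$.
\item[ii)] Let integrands $g_j$ converge to $g$ in $\nu$-measure, with $|g_j|\le C\wt{x}^2$, and let $V_j$ be the corresponding value functions. For almost every $\varphi$, one has $V_j(\cdot,\varphi)\to V(\cdot,\varphi)$ uniformly on $[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Take $\Psi\in\cM(s,\varphi)$ and controls $u_j$ with $\Phi^{u_j}_{s,T}\to\Psi$. The curves $x_j(t):=\Phi^{u_j}_{s,t}(\varphi)$ are equi-Lipschitz and take values in the compact set $\{\Phi(\varphi):\Phi\in\cG\}$. Along a subsequence, $x_j\to x$ uniformly and $\dot x_j\rightharpoonup\dot x$ in $L^2(s,T;X)$. Since
\[
\|\dot x_j(t)-f_{t,u_j(t)}(x(t))\|\le c\|x_j(t)-x(t)\|,
\]
the function $\dot x$ is a weak limit of selections of $t\mapsto F(t,x(t))$. By {\bf(C)} these selections form a closed convex set, so $\dot x$ is one of them. Filippov's Lemma \cite[p.~102]{LY} provides a control that generates $x$. It is optimal because $x(T)=\Psi(\varphi)$.

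ii) We have $|V_j(t,\varphi)-V(t,\varphi)|\le\sup_{\Psi\in\cG}I_\varphi(|g_j-g|\circ\Psi)$, and Proposition \ref{prop:null} i) applies.
\end{proof}

In particular, at almost every state, $V$ is the limit of the value functions of the mollified costs. A bounded modification of $g$ on a $\nu$-null set changes $V(\cdot,\varphi)$ only for $\varphi$ in a shy set.

\subsection{Uniqueness and differentiability of the value function}

Let $V'(t,\varphi;y)$ denote the right derivative of $r\mapsto V(t,\varphi+ry)$ at $0$. The next result is Danskin's formula \cite{Dan} for the minimum \eqref{Vmin}.

\begin{proposition}\label{prop:dan}
Let $\varphi\in\cR$ and $t\in[0,T]$. As $r\downarrow0$, uniformly in $b\in B$,
\[
\frac{V(t,\varphi+rb(\varphi))-V(t,\varphi)}{r}\longrightarrow V'(t,\varphi;b(\varphi))=\min_{\Psi\in\cM(t,\varphi)}D_\varphi(\Psi,b).
\]
\end{proposition}

\begin{proof}
Call the minimum $\ell(b)$; it is continuous on $B$. By \eqref{Vmin}, the quotient is at most $\min_{\cM(t,\varphi)}Q_\varphi(\cdot,b,r)$, which tends to $\ell(b)$ uniformly. For the lower bound, let $r_j\downarrow0$ and $b_j\to b$, and let $\Psi_j$ attain the minimum in \eqref{Vmin}. Along a subsequence $\Psi_j\to\Psi$, and $\Psi\in\cM(t,\varphi)$ because $Q_\varphi$ is bounded. The quotient is at least $Q_\varphi(\Psi_j,b_j,r_j)$, which tends to $D_\varphi(\Psi,b)\ge\ell(b)$. Compactness of $B$ completes the proof.
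\end{proof}

The linear space $Y_\varphi:=\{rb(\varphi):r\in\R,\ b\in B\}$ is dense in $X$, and it contains $F(t,\varphi)$ for every $t\in\bigcup_lK_l$.

\begin{definition}
The function $V(t,\cdot)$ is \emph{differentiable along $B$} at $\varphi$ if there is a linear form $V_\varphi(t,\varphi)$ on $Y_\varphi$ such that, as $r\to0$ and uniformly in $b\in B$,
\[
V(t,\varphi+rb(\varphi))=V(t,\varphi)+r\langle V_\varphi(t,\varphi),b(\varphi)\rangle+o(r).
\]
\end{definition}

\begin{definition}
Two elements $\Psi,\Psi'\in\cG$ are \emph{equivalent} if $g\circ\Psi-g\circ\Psi'$ coincides $\nu$-a.e.\ with a function of $\omega$ of mean zero. Two controls in $\Uad[s,T]$ are equivalent if their flows from $s$ to $T$ are.
\end{definition}

By Theorem \ref{thm:cost} iii), equivalent controls have the same cost from every state in $\cR$. If $g$ is continuous in $x$, they have the same cost from every state in $X$. Uniqueness up to equivalence is therefore the most that can hold at almost every state.

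\begin{theorem}[Uniqueness of the optimal control]\label{thm:uniq}
Assume {\bf(H)}. There is a Borel set $\Sigma\subset[0,T]\times\cR$ with the following properties.
\begin{itemize}
\item[i)] For every $t$, one has $(t,\varphi)\in\Sigma$ for almost every $\varphi$. For almost every $\varphi$, one has $(t,\varphi)\in\Sigma$ for almost every $t$.
\item[ii)] If $(t,\varphi)\in\Sigma$, then all elements of $\cM(t,\varphi)$ are equivalent, and hence so are all optimal controls of $(P)_{t,\varphi}$. Moreover, $V(t,\cdot)$ is differentiable along $B$ at $\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
For $e\in\cE$, let
\[
N_e:=\{(t,\varphi)\in[0,T]\times\cR:\ V'(t,\varphi;e)+V'(t,\varphi;-e)\ne0\},
\]
and let $\Sigma$ be the complement of $\bigcup_eN_e$ in $[0,T]\times\cR$.

To see that $N_e$ is Borel, take a sequence $(u_i)$ that is dense in $\Uad[0,T]$ for the $L^1$ norm. Flows depend continuously on the control for this norm, by Gr\"onwall's Lemma and dominated convergence. So the flows $\Phi^{u_i}_{t,T}$ are dense in $\cG_t$. The Borel function $(t,\psi)\mapsto\inf_i\cJ(\Phi^{u_i}_{t,T}(\psi))$ therefore agrees with $V$ at all points $(t,\varphi+re)$ with $\varphi\in\cR$ and $|r|\le r_0$. The derivatives defining $N_e$ are sequential limits of its difference quotients.

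i) A real function of one variable has at most countably many points where both one-sided derivatives exist and differ. Indeed, each such point becomes a strict local extremum after a linear function of rational slope is subtracted. Thus, for all $t$ and $\varphi_0$, the set of $r$ with $(t,\varphi_0+re)\in N_e$ is countable. Each time section of $N_e$ is then shy, as witnessed by the uniform measure on the segment $[0,1]e$. By Fubini's theorem in $(t,r)$, the same measure shows that the Borel set of those $\varphi$ for which $\{t:(t,\varphi)\in N_e\}$ has positive measure is shy. Since $\cE$ is countable, i) follows.

ii) By Proposition \ref{prop:dan},
\[
V'(t,\varphi;e)+V'(t,\varphi;-e)=\min_{\cM(t,\varphi)}D_\varphi(\cdot,e)-\max_{\cM(t,\varphi)}D_\varphi(\cdot,e).
\]
So for $(t,\varphi)\in\Sigma$, the forms $D_\varphi(\Psi,\cdot)$ with $\Psi\in\cM(t,\varphi)$ agree on $\cE$. These $\Psi$ also have the same cost. By Theorem \ref{thm:cost} iii), they are equivalent and their forms agree on $B$. The limit in Proposition \ref{prop:dan} is then linear in $b$. Being a directional derivative, it depends only on $b(\varphi)$. Negative $r$ are covered because $B=-B$.
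\end{proof}

\begin{remark}
Equivalence may reduce to equality. Take $\Omega=[0,1]$, $n=1$, $f=\omega x+u$, $U=[-1,1]$ and $g=\one_{\{|x|>1\}}$. Then
\[
\Phi^u_{s,T}(x,\omega)=e^{\omega(T-s)}x+\alpha_u(\omega),\qquad \alpha_u(\omega):=\int_s^Te^{\omega(T-t)}u(t)\,dt .
\]
If $u$ and $u'$ are equivalent, the entire functions $\alpha_u$ and $\alpha_{u'}$ agree $\mu$-a.e., hence everywhere, and so $u=u'$ a.e. For each $s$ and almost every $\varphi$, exactly one control maximizes the probability of ending in $[-1,1]$.
\end{remark}

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:HJB}

This section combines the expansion of $V$ in the state with the Dynamic Programming Principle. We first work at a fixed state, then along optimal trajectories, and we finish with examples that delimit the results.

\begin{theorem}[Pointwise HJB equation]\label{thm:HJB}
Assume {\bf(H)}.
\begin{itemize}
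\item[i)] For every $\varphi\in\cR$, the function $V(\cdot,\varphi)$ is absolutely continuous on $[0,T]$, and $V(T,\varphi)=\cJ(\varphi)$.
\item[ii)] There is a set $\mathcal T\subset(0,T)$ of full measure such that, for all $(t,\varphi)\in\mathcal T\times\cR$,
\[
\lim_{s\uparrow t}\frac{V(t,\varphi)-V(s,\varphi)}{t-s}+\min_{y\in F(t,\varphi)}V'(t,\varphi;y)=0 .
\]
\item[iii)] For almost every $\varphi\in X$ and almost every $t$, the derivative $V_t(t,\varphi)$ exists, $V(t,\cdot)$ is differentiable along $B$ at $\varphi$, and
\[
V_t(t,\varphi)+\min_{y\in F(t,\varphi)}\langle V_\varphi(t,\varphi),y\rangle=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) We rewrite \eqref{DPP} as
\begin{equation}\label{DPP2}
V(s,\varphi)=\inf_uV\big(t,\varphi+w(s,t)\,\beta^u_{s,t}(\varphi)\big).
\end{equation}
If $w(s,t)\le r_0$, formula \eqref{Vmin} gives $|V(s,\varphi)-V(t,\varphi)|\le w(s,t)\max_\Lambda|Q_\varphi|$. Absolute continuity follows because $w$ is integrable. The terminal condition holds by definition.

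ii) Let $\mathcal T$ consist of the Lebesgue points of $w$ in $(0,T)$ that belong to some $K_l$ and are density points of that set. Fix $t\in\mathcal T$ and such an $l$, and put $\Gamma_\sigma:=\{f_{\sigma,v}:v\in U(\sigma)\}$. As $s\uparrow t$, we have $w(s,t)/(t-s)\to w(t)$ and, uniformly in $u$,
\begin{equation}\label{mean}
\frac{\Phi^u_{s,t}-\id}{t-s}=\frac1{t-s}\int_s^tf_{\sigma,u(\sigma)}\,d\sigma+O(t-s)\quad\text{in }L^1(\nu).
\end{equation}
The Hausdorff distance between $\Gamma_\sigma$ and $\Gamma_t$ in $L^1(\nu)$ is bounded, and it tends to $0$ as $\sigma\to t$ within $K_l$. Since $t$ is a density point, the distance from $\beta^u_{s,t}$ to $\overline{\rm co}\,\Gamma_t/w(t)$ tends to $0$ uniformly in $u$. Conversely, given $v\in U(t)$, let $u_v(\sigma)$ be a measurable selection of the points of $U(\sigma)$ nearest to $v$. Then $u_v(\sigma)\to v$ as $\sigma\to t$ within $K_l$, so
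\begin{equation}\label{needle}
\beta^{u_v}_{s,t}\to f_{t,v}/w(t)\qquad\text{as }s\uparrow t .
\end{equation}

By Proposition \ref{prop:dan}, the function $\ell(b):=V'(t,\varphi;b(\varphi))$ is continuous and concave on $B$. It thus has the same minimum on $\Gamma_t/w(t)$ as on the closed convex hull of this set. Using \eqref{DPP2} and the uniformity in Proposition \ref{prop:dan}, we get
\[
\frac{V(s,\varphi)-V(t,\varphi)}{w(s,t)}=\inf_u\ell(\beta^u_{s,t})+o(1)\longrightarrow\frac1{w(t)}\min_{y\in F(t,\varphi)}V'(t,\varphi;y).
\]
Multiplying by $w(s,t)/(t-s)$ gives ii).

iii) This follows from i), ii) and Theorem \ref{thm:uniq}.
\end{proof}

\subsection{Differentiability along optimal trajectories}

A trajectory is a compact subset of $X$, and such sets are shy. So the preceding statements do not by themselves apply along an optimal trajectory. Under {\bf(S)}, the flow propagates the regularity of the initial state.

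\begin{theorem}[Optimal feedback]\label{thm:feed}
Assume {\bf(H)} and {\bf(S)}, and fix $s$. For almost every $\varphi$, every optimal pair $(\bar x,\bar u)$ of $(P)_{s,\varphi}$ has the following properties. For all $t\in[s,T]$, the function $V(t,\cdot)$ is differentiable along $B$ at $\bar x(t)$. For almost all $t\in[s,T]$,
\[
\big\langle V_\varphi(t,\bar x(t)),f_{t,\bar u(t)}(\bar x(t))\big\rangle=\min_{y\in F(t,\bar x(t))}\big\langle V_\varphi(t,\bar x(t)),y\big\rangle .
\]
\end{theorem}

\begin{proof}
Along a solution, $\wt{x}$ changes by a factor of at most $e^{cT}$. The variational equations and {\bf(S)} therefore give $|D\Phi^{-1}|\le C$ and $|D^2\Phi^{-1}(y)|\le C/\wt{y}$ for every flow $\Phi$. These bounds pass to all $\Phi\in\cG$, the second one for a.e.\ $y$. By the Arzel\`a-Ascoli Theorem, locally uniform convergence of such maps in $x$ implies $C^1_{\rm loc}$ convergence of their inverses. For $(\Phi,b,r)\in\Lambda$ define
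\[
\tilde b(\Phi,b,r)(x):=\int_0^1D\Phi^{-1}\big(y+\sigma rb(y)\big)\,b(y)\,d\sigma,\qquad y=\Phi(x).
\]
Then $(\id+rb)\circ\Phi=\Phi\circ(\id+r\tilde b)$. Since $|b(y)|\le C\wt{y}\le2C\wt{y+\sigma rb(y)}$, the fields $\tilde b$ are bounded for $\|\cdot\|_{\rm Lip}$. They depend continuously on $(\Phi,b,r)$, so they form a compact set $\tilde B$. Taking $\Phi=\id$ shows that $\tilde B\supset B$.

Let $\tilde\cG:=\{\Psi\circ\Phi:\Psi,\Phi\in\cG\}$. Take $\varphi\in\cR(\tilde\cG,\tilde B)$ with $(s,\varphi)\in\Sigma$, and put $\Phi_t:=\Phi^{\bar u}_{s,t}$. For $\Psi\in\cG$, $b\in B$ and small $|r|$, we have
\[
\cJ\big(\Psi(\bar x(t)+rb(\bar x(t)))\big)=\cJ(\Psi(\bar x(t)))+r\,\bar Q(t,\Psi,b,r),
\]
where $\bar Q(t,\Psi,b,r):=Q_\varphi(\Psi\circ\Phi_t,\tilde b(\Phi_t,b,r),r)$. Both $\cJ(\Psi(\bar x(t)))$ and $\bar Q$ are jointly continuous, and $\bar Q$ is linear in $b$ at $r=0$. The proof of Proposition \ref{prop:dan} thus applies at $(t,\bar x(t))$.

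If $\Psi\in\cM(t,\bar x(t))$, then $\Psi\circ\Phi_t\in\cM(s,\varphi)$, because $V(t,\bar x(t))=V(s,\varphi)$. These compositions are all equivalent. By Theorem \ref{thm:cost} iii), $\bar Q(t,\Psi,\cdot,0)$ is the same for all such $\Psi$. This proves differentiability, with
\[
\langle V_\varphi(t,\bar x(t)),b(\bar x(t))\rangle=\bar Q(t,\Phi^{\bar u}_{t,T},b,0).
\]

Finally, let $t\in\mathcal T\cap(s,T)$ be a Lebesgue point of $\sigma\mapsto f_{\sigma,\bar u(\sigma)}\in L^1(\nu)$ with $\bar u(t)\in U(t)$, and let $v\in U(t)$. Replacing $\bar u$ with $u_v$ on a short interval $[t',t]$ does not lower the cost. Hence
\[
\bar Q\big(t',\Phi^{\bar u}_{t,T},\beta^{\bar u}_{t',t},w(t',t)\big)\le\bar Q\big(t',\Phi^{\bar u}_{t,T},\beta^{u_v}_{t',t},w(t',t)\big).
\]
We conclude by letting $t'\uparrow t$ and using \eqref{mean} and \eqref{needle}.
\end{proof}

\subsection{Comparison with proximal solutions and limits of the results}

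Recall that $\xi\in X$ is a proximal subgradient of $V(t,\cdot)$ at $\varphi$ if, for some $M>0$ and all $\psi$ near $\varphi$,
\begin{equation}\label{prox}
V(t,\psi)\ge V(t,\varphi)+\langle\xi,\psi-\varphi\rangle-M\|\psi-\varphi\|^2 .
\end{equation}
The state component of a proximal subgradient of $V$ in $(t,\varphi)$ has this property. In the following example, the proximal form of \eqref{HJB} imposes no condition at almost every state, whereas Theorem \ref{thm:HJB} applies.

\begin{proposition}\label{prop:prox}
Assume {\bf(H)} and {\bf(C)}, with $g=\one_{\{|x|>1\}}$. For almost every $\varphi$ and every $t$, the function $V(t,\cdot)$ has no proximal subgradient at $\varphi$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:avg} b) to the singletons $\{\one_O\}$, with $O$ in a countable base of $\R^n\times\Omega$. It shows that almost every $\varphi$ satisfies $I_\varphi(\one_O)>0$ for all open sets $O$ with $\nu(O)>0$. Take such a $\varphi$ in $\cR$. Let $\Phi$ be the flow of an optimal control of $(P)_{t,\varphi}$, and put $h:=g\circ\Phi$.

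If \eqref{prox} holds, then it also holds with $I_\psi(h)$ on the left. As is usual for integral functionals (cf.\ \cite[Ch.~3]{CLSW}), we test it with $\psi=\varphi+y\one_E$, where $y\in\mathbb Q^n$ and $\mu(E)$ is small. Since $\mu$ has no atoms, we obtain, for a.e.\ $\omega$ and all $y\in\mathbb Q^n$,
\[
h(\varphi(\omega)+y,\omega)\ge h(\varphi(\omega),\omega)+\xi(\omega)\cdot y-M|y|^2 .
\]
For $\delta>0$, the open set $\{1<|\Phi|<1+\delta\}$ contains $(\varphi(\omega),\omega)$ for a set of $\omega$ of positive measure. For these $\omega$, the function $h(\cdot,\omega)$ equals $1$ near $\varphi(\omega)$, which forces $\xi(\omega)=0$. It also vanishes at $\varphi(\omega)+y$ for some rational $y$ with $|y|<e^{cT}\delta$. Thus $1\le Me^{2cT}\delta^2$, which is false for small $\delta$.
\end{proof}

\begin{remark}[Atoms]
Suppose that $\mu(\{\omega_0\})>0$. Take $n=1$, $f\equiv1$ and $g=G(x)\one_{\{\omega_0\}}(\omega)$, where $G$ is bounded, continuous and nowhere differentiable. Then $V(t,\varphi)=\mu(\{\omega_0\})\,G(\varphi(\omega_0)+T-t)$, and $V_t$ exists nowhere. So Theorem \ref{thm:HJB} iii) holds for all data satisfying {\bf(H)}(ii)--(iv) exactly when $\mu$ has no atoms.

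Existence and uniqueness can fail too. Let $\mu$ be a Dirac mass, $f=u\in[-1,1]$ and $s<T$. The cost $x^2+\one_{\{0\}}(x)$ admits no optimal control when $|\varphi|<T-s$. The cost $\operatorname{dist}(x,[-1,1])^2$ admits inequivalent optimal controls when $|\varphi|<1$.
\end{remark}

\begin{remark}[Baire category]
Shy sets cannot be replaced by meager sets in Theorem \ref{thm:HJB} i). Let $\mu$ be nonatomic, $n=1$, $f\equiv1$ and $g=G(x)$, where $G$ is continuous, has compact support, and has infinite variation on $[0,T]$. The set of $\varphi$ for which $V(\cdot,\varphi)$ has variation at most $N$ is closed. If it contained a ball, it would contain two functions that agree outside a small cell $A$ and equal $0$ and $z$ on $A$, respectively, with $z$ to the right of the support of $G$. Their value functions would differ by $\mu(A)G(T-t)$, which is impossible. Hence $V(\cdot,\varphi)$ has infinite variation for a residual set of $\varphi$.
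\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:avg}: uniform averaging}\label{app:avg}

We perturb the initial state by a sum of independent Gaussian step functions. The tail of the sum smooths the integrands. Each term is given so many steps that a law of large numbers holds uniformly over the smoothed family.

\begin{lemma}\label{lem:LLN}
Let $\mathcal F$ be a countable set of integrands that is relatively compact in $L^1(\nu)$, whose elements $G$ are $C^1$ in $x$ and satisfy $|G|+|\nabla G|\le C\wt{x}$. Let $Z$ be a Gaussian vector, and let $\theta\ge0$ be a Borel function with $\E[\theta(Z)\wt{Z}]<\infty$. Put $W:=\sum_{A\in\cD_m}Z_A\one_A$, where the $Z_A$ are independent copies of $Z$. For $\zeta\in X$ define
\[
S(\theta,G):=\int_\Omega\Big(\theta(W)\,G(\zeta+W,\omega)-\E\big[\theta(Z)\,G(\zeta+Z,\omega)\big]\Big)d\mu(\omega).
\]
For every $\eps>0$ there is $\bar m$ such that, for all $m\ge\bar m$ and all $\zeta\in X$,
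\[
\E\sup_{G\in\mathcal F}|S(\theta,G)|\le\eps\int_\Omega\wt{\zeta}^2d\mu .
\]
\end{lemma}

\begin{proof}
We make three reductions, none of which depends on $m$ or $\zeta$.

First, replacing $\theta$ with $\min(\theta,N)$ changes the left-hand side by at most $2C\,\E[(\theta(Z)-N)_+\wt{Z}]\int\wt{\zeta}\,d\mu$. We fix a large $N$. Second, replacing each $G$ with $G\one_{\{|x|\le R\}}$ changes it by at most $2NCR^{-1}\E\wt{Z}^2\int\wt{\zeta}^2d\mu$. We fix a large $R$.

Third, averaging over balls of radius $\delta\le1$ and using the gradient bound, we find that for $G,G'\in\mathcal F$,
\[
\int_\Omega\sup_{|x|\le R}|G-G'|\,d\mu\le C_R\,\delta+C_{R,\delta}\|G-G'\|_{L^1(\nu)} .
\]
So $\mathcal F$ has a finite $\eta$-net for the seminorm on the left, with $p$ elements, say. Replacing $\mathcal F$ with this net costs at most $2N\eta$. We fix a small $\eta$.

After these reductions, each $S(\theta,G)$ is a sum of $2^m$ independent centered variables, one for each cell, bounded by $2NC(1+R)2^{-m}$. The expected maximum over the net is at most $2pNC(1+R)2^{-m/2}$, which tends to $0$.
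\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
\emph{Measurability.} Property a) defines a Borel set of $\varphi$. Property b) is equivalent to the following Borel condition: for every $l$ there is $m$ such that each $h\in\cK$ with $\|P_1h\|_{L^1(\nu)}\ge1/l$ satisfies $\max_{A\in\cD_m}|I_\varphi(\one_Ah)|\ge4^{-m}$. This condition clearly implies b). If it fails for some $l$, choosing a counterexample $h_m$ for each $m$ gives a sequence that violates b). It therefore suffices to construct a random element $W$ of $X$ such that, for each $\varphi_0\in X$, the function $\varphi_0+W$ satisfies a) and b) almost surely.

\emph{Construction of $W$.} From $P_\tau=P_{\tau/2}P_{\tau/2}$ we get, for $h\in\cK$,
\begin{equation}\label{grad}
|\nabla P_\tau h|\le C_\tau\wt{x},\qquad|P_{1/j}P_\tau h-P_\tau h|\le C_\tau\,j^{-1/2}\wt{x}.
\end{equation}
Let $\cK^*\supset\cK$ consist of all $\one_Ah$ and $P_{1/j}h$, where $h\in\cK$, $A$ is a cell and $j\ge1$. This set is tame, by \eqref{grad} and because only finitely many cells exceed any given positive measure.

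Enumerate $\mathbb Q^n=\{z_1,z_2,\dots\}$. Put $\tau_k:=2^{-k}$ and, for $k\ge1$,
\[
\theta_{k,l}(y):=\gamma_{1-\tau_k}(y-z_l)/\gamma_{\tau_k}(y).
\]
Starting from $m_0=0$, choose $m_k>m_{k-1}$ so large that Lemma \ref{lem:LLN} holds at level $m_k$ for
\[
\mathcal F=P_{\tau_k}\cK^*,\quad Z\sim\gamma_{\tau_k},\quad\theta\in\{1,\theta_{k,1},\dots,\theta_{k,k}\},\quad\eps=4^{-k}2^{-m_{k-1}} .
\]
Let $W_k$ be the corresponding step functions, taken independent. Since $\sum_k\E\|W_k\|<\infty$, the series $W:=\sum_{k\ge1}W_k$ converges in $X$ almost surely. Fix $\varphi_0$, and set $\varphi_k:=\varphi_0+W_1+\dots+W_k$ and $\varphi:=\varphi_0+W$. Note that $\E\int\wt{\varphi_k}^2d\mu$ is bounded in $k$.

\emph{Proof of a).} For each $\omega$, the vector $\varphi(\omega)-\varphi_k(\omega)$ has density $\gamma_{\tau_k}$ and is independent of $W_1,\dots,W_k$. Hence
\[
M_k(h):=I_{\varphi_k}(P_{\tau_k}h)=\E\big[I_\varphi(h)\mid W_1,\dots,W_k\big].
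\]
By martingale convergence, almost surely $M_k(h)\to I_\varphi(h)$ for all $h\in\cK^*$. Since $\tau_{k-1}=2\tau_k$, the increment $M_k(h)-M_{k-1}(h)$ equals $S(1,P_{\tau_k}h)$ with $\zeta=\varphi_{k-1}$. Applying Lemma \ref{lem:LLN} conditionally on $\varphi_{k-1}$, we obtain
\[
\E\sup_{h\in\cK^*}|M_k(h)-M_{k-1}(h)|\le C\,4^{-k}2^{-m_{k-1}} .
\]
By Markov's inequality and the Borel-Cantelli Lemma, almost surely this supremum is at most $2^{-k}2^{-m_{k-1}}$ for large $k$. Summing the increments gives
\begin{equation}\label{tail}
\sup_{h\in\cK^*}|I_\varphi(h)-M_k(h)|\le2^{-k}2^{-m_k}\qquad\text{for large }k .
\end{equation}
For such $k$ and all $h\in\cK$, the bounds \eqref{grad} and \eqref{tail} yield
\[
|I_\varphi(P_{1/j}h)-I_\varphi(h)|\le2^{1-k}+C_{\tau_k}j^{-1/2}\int_\Omega\wt{\varphi_k}\,d\mu .
\]
Letting $j\to\infty$ and then $k\to\infty$ proves a).

\emph{Proof of b).} Fix $l$ and a cell $A$, and let $\vartheta_k:=\one_A\,\theta_{k,l}(W_k)$. We claim that almost surely
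\begin{equation}\label{recover}
\sup_{h\in\cK}\big|I_\varphi(\vartheta_kh)-I_{\varphi+z_l}(\one_AP_1h)\big|\to0\qquad\text{as }k\to\infty .
\end{equation}
For large $k$, the function $\vartheta_k$ is a combination of indicators of cells of $\cD_{m_k}$ with nonnegative coefficients. The sum of these coefficients has mean at most $2^{m_k}$, so almost surely it is eventually at most $k^22^{m_k}$. By \eqref{tail}, for large $k$,
\[
\sup_{h\in\cK}\big|I_\varphi(\vartheta_kh)-I_{\varphi_k}(\vartheta_kP_{\tau_k}h)\big|\le k^22^{-k}.
\]
Next, for $Z\sim\gamma_{\tau_k}$ we have $\E[\theta_{k,l}(Z)P_{\tau_k}h(x+Z,\omega)]=P_1h(x+z_l,\omega)$. Therefore, with $\zeta=\varphi_{k-1}$,
\[
I_{\varphi_k}(\vartheta_kP_{\tau_k}h)-I_{\varphi_{k-1}+z_l}(\one_AP_1h)=S\big(\theta_{k,l},P_{\tau_k}(\one_Ah)\big).
\]
By the choice of $m_k$, the suprema over $h$ of the absolute values of these terms have summable expectations for $k\ge l$, so they tend to $0$ almost surely. Finally, $\varphi_{k-1}\to\varphi$ in $X$. By \eqref{grad}, $I_{\varphi_{k-1}+z_l}(\one_AP_1h)\to I_{\varphi+z_l}(\one_AP_1h)$ uniformly in $h$. This proves \eqref{recover}, which then holds almost surely for all $l$ and $A$ at once.

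Let $(h_i)$ be as in b). For each $k$ we have $I_\varphi(\vartheta_kh_i)\to0$ as $i\to\infty$. So \eqref{recover} gives $I_{\varphi+z_l}(\one_AP_1h_i)\to0$ for all $l$ and $A$. Let $G$ be a limit point of $(P_1h_i)$ in $L^1(\nu)$. By \eqref{grad}, we may take $G$ continuous in $x$, and a subsequence converges to it locally uniformly in $x$ for a.e.\ $\omega$. Dominated convergence gives
\[
\int_AG(\varphi(\omega)+z_l,\omega)\,d\mu(\omega)=0\qquad\text{for all $l$ and all cells $A$.}
\]
Thus, for a.e.\ $\omega$, the function $G(\cdot,\omega)$ vanishes on the dense set $\varphi(\omega)+\mathbb Q^n$, and so $G=0$. Since $P_1\cK$ is relatively compact, $P_1h_i\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:quot}: smoothed difference quotients}\label{app:quot}

\begin{proof}
Fix $\omega$ and $z$, and write $h:=g\circ\Psi$, $\rho:=\gamma_\tau(\cdot-z)$ and $S_r:=\id+rb$. Since $|r|\,\|b\|_{\rm Lip}\le1/2$, the map $S_r$ is a bi-Lipschitz homeomorphism of $\R^n$, with $\det DS_r\ge2^{-n}$ a.e.\ and $\wt{x}\le2\wt{S_rx}$. The change of variables $\int h\rho=\int(h\circ S_r)(\rho\circ S_r)\det DS_r$ gives
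\begin{equation}\label{kappa}
q^\tau_\lambda(z,\omega)=-\int_{\R^n}h(S_rx)\,\kappa_\lambda(x)\,dx,
\end{equation}
where
\[
\kappa_\lambda(x):=\int_0^1\nabla\rho(S_{\sigma r}x)\cdot b(x)\,d\sigma+\rho(S_rx)\,\frac{\det DS_r(x)-1}{r}.
\]
The last quotient equals $\dv b+O(r)$ uniformly. If we read it as $\dv b$ at $r=0$, then \eqref{kappa} agrees with \eqref{q0}.

Changing variables in each term, we find
\[
\int|\kappa_\lambda|\,dx\le C\int\big(|\nabla\rho(y)|\wt{y}+\rho(y)\big)\,dy\le C_\tau\wt{z}.
\]
This proves i) for bounded costs. For $r\neq0$, the contribution of $g_{\rm L}$ to $q_\lambda$ is bounded pointwise by $C\wt{x}|b(x)|$. This proves the remaining bounds in i) for $r\ne0$. They extend to $r=0$ by the pointwise convergence established next.

Let $\lambda_j=(\Psi_j,b_j,r_j)\to\lambda=(\Psi,b,r)$. If $r\ne0$, assertion ii) follows from Lemma \ref{lem:basic}. Suppose that $r=0$. By Lemma \ref{lem:basic} ii), every subsequence has a further one such that, for a.e.\ $\omega$, the fields $b_j$ converge to $b$ locally uniformly and
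\[
h_j:=g\circ\Psi_j\circ(\id+r_jb_j)\to h\qquad\text{for a.e. }x .
\]
Fix such an $\omega$ and any $z$. Then $\dv b_j\to\dv b$ weakly$^*$ in $L^\infty(\R^n)$, and hence $\kappa_{\lambda_j}\to\kappa_\lambda$ weakly$^*$. Moreover $|h_j|\le C\wt{x}^2$ and $|\kappa_{\lambda_j}|\le Ce^{-|x|^2/C}$, with $C$ depending on $z$ and $\tau$ but not on $j$. Consequently
\[
\int(h_j-h)\,\kappa_{\lambda_j}\,dx\to0,\qquad\int h\,\kappa_{\lambda_j}\,dx\to\int h\,\kappa_\lambda\,dx .
\]
So $q^\tau_{\lambda_j}(z,\omega)\to q^\tau_\lambda(z,\omega)$ for a.e.\ $\omega$ and all $z$. Assertion ii) now follows from i) and dominated convergence.
\end{proof}

\end{document}
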